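# Non-symmetric Machines and the Factor One Half in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng showed that for uniform classes on the line the support vector machine has mean error about $1/(2n)$ after $n$ examples, even if one class is stretched, and asked whether this is universal. We study noiseless linear classification with $d$ parameters. Suppose that the inputs are bounded along the boundary and that the two classes have non-degenerate, possibly different, densities at it. For fixed $d$ we construct a non-symmetric machine with mean error $(\kappa+o(1))/n$, where $\kappa\le d/2$. The bound is attained, and $\kappa$ is locally minimax for each such distribution. The machine uses non-extreme examples, and for $d\ge2$ this is necessary: every machine that sees only the extreme ones has a coefficient of at least $(1/2+c)d$ on some such distribution. We also show that, on average over a uniformly random target, the centroid of the version space has error at most $(1/2+o(1))d/n$ as $n/d\to\infty$. This holds uniformly in $d\ge 2$ for all isotropic log-concave inputs, and for all inputs with bounded second moments perturbed by Gaussian noise of fixed size.

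## 1 Introduction

Linear separators are the simplest machines used in pattern recognition, and the order of their generalization error is well understood. With $d$ parameters and $n$ noiseless examples, a mean error of $d/n$ can always be guaranteed [12, 13]. The support vector machine (SVM) attains this order [7], and the order cannot be improved [2, 22].

Much less is known about the coefficient. For the entropic loss it is exactly $d$ [1]. For the probability of misclassification it has been calculated for special inputs, the best known value being $0.442\,d$ for spherical inputs in high dimension [20] (see [4] for rigorous results). Bounds that cover all log-concave inputs have unspecified constants [3].

Feng [10] calculated the coefficient on the line by extreme value theory. For uniform classes it is $1/2$ for the SVM, against $1$ for a machine that sits on the last example. The value $1/2$ survives when one class is stretched. He asked whether it is universal and what happens in higher dimensions. He also argued that a machine relying on extreme examples discards useful information, and proposed a non-symmetric machine to recover it.

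What becomes of the factor one half in dimension $d$, and do the support vectors suffice to obtain it? We give three answers.

Firstly, in symmetric cases the centroid of the version space achieves it, on average over the target. In a $d$-dimensional version of Feng's uniform model its error is at most $d/(2(n+1))$ for all $n$ and $d$ (Theorem 1). Under density, moment and non-degeneracy conditions that involve neither smoothness nor independence, it is at most $(1/2+o(1))d/n$ as $n/d\to\infty$, uniformly in $d\ge2$ (Theorem 2).

Secondly, the indifference of the SVM to stretching is an accident of dimension one. For every $d\ge2$, no machine that sees only the extreme examples has coefficient at most $d/2$ on all the regular distributions defined in Section 2 (Theorem 3).

Thirdly, the other examples restore the law. For fixed $d$, a non-symmetric machine has coefficient at most $d/2$ on every regular distribution, and is locally minimax on each. If the boundary densities of the classes differ everywhere by a factor of at least $L$, its coefficient is at most $(1+o(1))\,d\log L/L$ as $L\to\infty$ (Theorem 4).

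The centroid machine is due to Watkin [23] and is also called the Bayes point machine [14]. Poisson limits for densities with jumps, and the efficiency of Bayes rules in them, are classical [8, 15]. The convergence and minimax parts of Theorem 4 follow that pattern. The upper bounds combine two facts. Each example has a leverage, and the leverages sum to at most $d$; this plays the role of Amari's theorem [1] in a leave-one-out argument. And for log-concave laws, error is at most half of leverage after averaging over the offset of the example.

## 2 Models

An input is a pair $(z,h)\in\mathbb R^d\times\mathbb R$ with label $y=\operatorname{sign}(h-a\cdot z)$, where the target $a\in\mathbb R^d$ is unknown. Taking $z=(1,x_1,\dots,x_{d-1})$ and $h=x_d$ gives the affine separators of $\mathbb R^d$ whose last weight is positive. Feng's model is the case $d=1$.

After $n$ independent examples the *version space* is
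$$V_n=\{b\in\mathbb R^d:\ y_i(h_i-b\cdot z_i)\ge0,\ i=1,\dots,n\}.$$
The generalization error $\epsilon(n)$ is the conditional probability that a new input is misclassified. As in [10], it is a random variable.

The *centroid machine* outputs the centre of gravity of the version space. A *support machine* is any machine whose output depends only on $n$ and $V_n$, and hence only on the extreme examples that define the faces of $V_n$. It may be randomized and need not output a hyperplane. Whenever $V_n$ is bounded, the SVM and the centroid machine are of this kind.

Write $t_+=\max(t,0)$ and $t_-=(-t)_+$. We call a distribution *regular* if three conditions hold.

1. The vector $z$ is bounded. Its law $Q$ is otherwise arbitrary.
2. Given $z$, the residual $s=h-a\cdot z$ has a uniformly bounded density $p(s|z)$, with one-sided limits $f_\pm(z)=p(0\pm|z)$.
3. For every $b\ne0$,
$$N(b)=\int\big[f_+(z)(b\cdot z)_++f_-(z)(b\cdot z)_-\big]\,Q(dz)>0.$$

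The distribution is *symmetric* if $f_+=f_-$. It has *imbalance at least $L$* if $\max(f_+,f_-)\ge L\min(f_+,f_-)$ almost everywhere.

We use standard facts about log-concave laws [19]. They are preserved by linear maps. In one dimension their densities have exponential tails on the scale of the standard deviation, and their mean residual lifetimes are monotone.

## 3 Generalization Errors: Symmetric Cases

We begin with a lemma. Let $X$ have a log-concave density on $\mathbb R$ and distribution function $F$. Define
$$\Lambda_-=\int F'(s)\,E[s-X\mid X<s]\,ds,\qquad \Lambda_+=\int F'(s)\,E[X-s\mid X>s]\,ds .$$
By Fubini's theorem $\Lambda_-=-\int F\log F$ and $\Lambda_+=-\int(1-F)\log(1-F)$. These are the cumulative entropies of [9, 21]. For $0<q<1$ put
$$\Delta(q)=\min_c\big\{(1-q)E(c-X)_++qE(X-c)_+\big\}.$$
The minimum is attained at the $q$-quantile.

**Lemma 1.** *We have*
$$E|X-EX|\le\tfrac12(\Lambda_-+\Lambda_+),\tag{1}$$
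$$\Delta(q)\le\tfrac12\big[(1-q)\Lambda_-+q\Lambda_+\big],\tag{2}$$
$$\Delta(q)\le\frac{q\log(1/q)}{1-q-q\log(1/q)}\,\Lambda_- .\tag{3}$$

*Proof.* Let $G=F^{-1}$ and $I=F'\circ G$. Then $G'=1/I$, and $I$ is concave [6]. Put
$$M(u)=E[X\mid X>G(u)]-E[X\mid X<G(u)].$$
Direct calculation gives $\Delta(u)=uEX-\int_0^uG$, and hence
$$\Delta(u)=u(1-u)M(u),\qquad\Lambda_-=\int_0^1(1-u)M(u)\,du,\qquad\Lambda_+=\int_0^1uM(u)\,du .$$
Moreover
$$M(u)=\int_0^1[G(ut+1-t)-G(ut)]\,dt=\iint_{t,t'>0,\ t+t'<1}\frac{dt\,dt'}{I(ut+t')}.$$
By the Cauchy–Schwarz inequality, $1/M(u)$ is the minimum of $\iint\omega^2I(ut+t')$ over functions $\omega$ with $\iint\omega=1$. So $1/M$ is concave.

Let $J(u)=\alpha(1-u)+\beta u$ be a tangent to $1/M$ at $q$. Since $M\ge1/J$ is integrable, $\alpha,\beta>0$. With $A_-=\int_0^1(1-u)/J$ and $A_+=\int_0^1u/J$ we have
$$\Lambda_\pm\ge A_\pm,\qquad \Delta(q)=q(1-q)/J(q).$$
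Write $\beta/\alpha=e^{2x}$. Then
$$A_-+A_+=\frac{2x}{(\sqrt\alpha+\sqrt\beta)^2\tanh(x/2)}\ge\frac4{(\sqrt\alpha+\sqrt\beta)^2}\ge\frac{4q(1-q)}{J(q)} .$$
At $q=F(EX)$ we have $E|X-EX|=2\Delta(q)$, and (1) follows.

Next let $\psi(x)=x\coth x-1$. Integration gives
$$\alpha A_-+\beta A_+=1,\qquad\beta A_+-\alpha A_-=\psi',\qquad\beta A_-+\alpha A_+=1+2\psi .$$
Since $0\le\psi\le x^2/3$, we have $0\le\psi''=2\psi/\sinh^2x\le1$, and so $\psi'^2\le2\psi$. The arithmetic–geometric mean inequality now yields
$$[(1-q)A_-+qA_+]\,J(q)\ge q(1-q)\Big[\sqrt{1-\psi'^2}+1+2\psi\Big]\ge2q(1-q).$$
This is (2).

Finally $g(u)=u/I(u)$ is nondecreasing, and
$$\Lambda_-=\int_0^1g(u)\log(1/u)\,du,\qquad \Delta(q)=\int_0^1g(u)k(u)\,du,$$
where $k=1-q$ on $(0,q)$ and $k=q(1-u)/u$ on $(q,1)$. By linearity it suffices to compare the two integrals for $g=1_{(t,1)}$. For $t\le q$ use $\int_0^1k=q\log(1/q)$ and $\int_q^1\log(1/u)\,du=1-q-q\log(1/q)$. For $t>q$ the ratio is smaller than at $t=q$, because $k(u)/\log(1/u)$ decreases on $(q,1)$. This proves (3). ∎

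Our first theorem involves no asymptotics.

**Theorem 1.** *Let the target be uniform on a known convex body $\Theta\subset\mathbb R^d$. Let $z$ have any distribution, and given $z$ let $h$ be uniform on an interval containing $\{b\cdot z:b\in\Theta\}$. Then the centroid of $V_n\cap\Theta$ satisfies*
$$E\epsilon(n)\le\frac d{2(n+1)}\qquad\text{for all }n\text{ and }d.$$
*In one such model every machine has $E\epsilon(n)\ge d/(2(n+2d))$.*

*Proof.* Let $K$ be the version space within $\Theta$, and $m$ its centroid. Define the *leverage* of example $i$ by
$$\ell_i=|S_i|\,\operatorname{dist}(m,\operatorname{aff}S_i)/|K|,$$
where $S_i$ is the facet of $K$ that it defines, and $\ell_i=0$ if there is none. The cones with apex $m$ over these facets have disjoint interiors and volumes $\ell_i|K|/d$. Hence $\sum\ell_i\le d$. With $n+1$ examples, exchangeability gives $E\ell_{n+1}\le d/(n+1)$.

Condition on the first $n$ examples and on the next input $(z,h)$. The target is uniform on $V_n\cap\Theta$, so $X=a\cdot z$ is log-concave. The label is positive with probability $F(h)$, and then $\ell_{n+1}=F'(h)E[h-X\mid X<h]/F(h)$. The negative case is analogous. So the conditional mean of $\ell_{n+1}$ is
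$$F'(h)\big(E[X\mid X>h]-E[X\mid X<h]\big).\tag{4}$$
Its integral over $h$ is $\Lambda_-+\Lambda_+$. The integral over $h$ of the probability of error is $E|X-EX|$. Now apply (1).

For the lower bound take $\Theta=[0,1]^d$, $z$ uniform on the basis vectors, and $h$ uniform on $[0,1]$. The midpoint is the Bayes rule in each coordinate. Its mean error is $1/(2(k+2))$ after $k$ examples of that coordinate. Jensen's inequality finishes the proof. ∎

Uniformity of $h$ may look essential, but the randomness of the target can take its place. For the next theorem it is natural to use homogeneous coordinates. The input $x$ lies in $\mathbb R^D$ with $D=d+1$, and its label is $\operatorname{sign}(\theta\cdot x)$ with $\theta$ uniform on the unit sphere. The machine outputs the centroid of the consistent unit vectors. We assume that, for some constant $B$:

- **(i)** $x$ has a density bounded by $B^D$, and $E|x|^2\le BD$;
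- **(ii)** $E[(1+(u\cdot x)^2)1\{v\cdot x\in J\}]\le B|J|$ for all orthonormal $u,v$ and all intervals $J$;
- **(iii)** $P(\operatorname{sign}u\cdot x\ne\operatorname{sign}v\cdot x)\ge|u-v|/B$ for all unit vectors $u,v$.

All isotropic log-concave laws qualify, with one absolute $B$. Their densities are at most $C^D$ by the solution of the slicing problem [17]. Their two-dimensional marginals are at most $Ce^{-c|t|}$, and at least $c$ near the origin [19].

The law of $x_0+\sigma g$ also qualifies, with $B=B(\sigma)$. Here $g$ is an independent standard Gaussian vector and $x_0$ is *any* random vector with $E(u\cdot x_0)^2\le1$ for all unit $u$. To see this, condition on $x_0$.

**Theorem 2.** *For all $B$ and $\delta>0$ there is $n_0$ such that, under (i)–(iii), the centroid machine satisfies*
$$E\epsilon(n)\le\Big(\frac12+\delta\Big)\frac dn\qquad\text{whenever }d\ge2\text{ and }n\ge n_0d .$$

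*Proof.* Take any sequence of such problems with $\eta=d/n\to0$. It suffices to show that $\limsup E\epsilon(n)/\eta\le1/2$ along a subsequence. No constant below depends on $d$ or $n$.

*Step 1: localization.* Let $K$ be the spherical version space and $w$ a uniform point of it. Put $m=E[w\mid K]$ and $v=m/|m|$. The probability that some consistent vector has error above $t\ge8/n$ is at most $2(2en/D)^D2^{-nt/2}$ [5]. By (iii), the event $\Omega=\{\operatorname{diam}K\le2\sqrt\eta\}$ therefore fails with probability $o(\eta)$.

There is a learner whose error exceeds $C(D+t)/n$ with probability at most $e^{-t}$, for all $t$ [11]. Replacing its output by the nearest halfspace at most doubles its error. Since $m$ is the posterior mean, (iii) gives $E|w-m|^2\le C\eta^2$.

On $\Omega$ write $w=W(v+b)$ with $b\perp v$, so that $1-2\eta\le W\le1$. Given $K$, the vector $b$ has density proportional to $(1+|b|^2)^{-D/2}$ on a convex subset of the unit ball. This density is log-concave. Also $|b|\le2|w-m|$, so
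$$E[|b|^2;\Omega]\le C\eta^2.\tag{5}$$
For a new input put $s=v\cdot x$ and $A_x=b\cdot x$, so that $w\cdot x=W(s+A_x)$. We regard $A_x$ as a random variable through $b$ only, and write $\sigma^2=EA_x^2$. Since $E[Wb\mid K]=0$, we have $|EA_x|\le2\eta\sigma$.

For a log-concave $A$, let $e(A,s)=P(\operatorname{sign}(s+A)\ne\operatorname{sign}s)$. Let $\lambda(A,s)$ be the expression (4) for $X=A$ and $h=-s$, taken to be zero outside the interior of the support. If $|EA|\le\sigma/2$, the standard tail bounds give
$$e(A,s),\ \lambda(A,s)\le C\min(1,\sigma^2/s^2).\tag{6}$$
Clearly $E\epsilon(n)=E[e(A_x,s);\Omega]+o(\eta)$.

Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-d$. The divergence theorem on $K$ thus gives $d\,|K|\,m=\sum_i|S_i|\,y_ix_i/|x_i|$. So the leverages $\ell_i=|S_i|\,y_i\,x_i\cdot m/(|x_i||K|)$ are nonnegative and sum to $d|m|^2\le d$. As before, the conditional mean of $\ell_{n+1}$ is (4), now with $X=w\cdot x$ and $h=0$. On $\Omega$ this is at least $(1-2\eta)\lambda(A_x,s)$. Hence
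$$E[\lambda(A_x,s);\Omega]\le(1+o(1))\,\eta.\tag{7}$$

*Step 2: a limit measure.* Let $\mathcal L$ be the space of log-concave laws with $|EA|\le\sigma/2$, including the point mass at $0$. Give it the quadratic Wasserstein metric; its closed bounded sets are then compact. Let $\nu_n$ be $\eta^{-1}$ times the distribution on $\Omega$ of the pair (law of $A_x/\eta$, $s/\eta$).

By (ii) and (5), $\int(1+\sigma^2)1_J(s)\,d\nu_n\le C|J|$ for every interval $J$. So a subsequence converges weakly on every strip $|s|\le R$ to a measure $\nu$, which is carried by centred laws. By (6), the region $|s|>R$ contributes $O(1/R)$ to the integrals of $e$ and $\lambda$.

Steps 3 and 4 will show that $\nu=\nu_0\otimes ds$ for some $\nu_0$. Grant this. The functions $e$ and $\lambda$ are continuous on $\mathcal L\times\mathbb R$ except where $s=0$ or $-s$ is an endpoint of the support. That set is $\nu$-null. By (1) and (7),
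$$\lim\frac{E\epsilon(n)}\eta=\int E|A|\,d\nu_0\le\frac12\int(\Lambda_-+\Lambda_+)\,d\nu_0=\frac12\int\lambda\,d\nu\le\frac12 .$$

*Step 3: separating shape from offset.* Let $\Phi$ be bounded and Lipschitz on $\mathcal L$, and let $\chi\in C^1_c(\mathbb R)$ have integral zero. We must show that $\int\Phi\chi\,d\nu_n\to0$.

Fix $\gamma\in(0,1)$ and let $x'=x+\gamma g$, with $g$ an independent standard Gaussian vector. Let $W_\theta,b_\theta$ be the values of $W,b$ at $w=\theta$. Given $K$ the target is uniform on $K$, so $b_\theta$ also satisfies (5). Put
$$s'=s-\gamma\,b_\theta\cdot g=\theta\cdot x/W_\theta-b_\theta\cdot x'.$$
Replacing $A_x$ by $A_{x'}$, and then $s$ by $s'$, changes $\int\Phi\chi\,d\nu_n$ by $O(\gamma)$. To see this, condition on $g$, $\theta$ and the sample, and use (ii) and (5).

Write $\theta=\xi/|\xi|$ with $\xi\sim N(0,I/D)$. Then $\chi(s'/\eta)=\chi(c\,\xi\cdot x/\eta-u)$, where $c=1/(|\xi|W_\theta)$ and $u=b_\theta\cdot x'/\eta$. The quantities $c$, $u$ and $\Phi(A_{x'}/\eta)$ depend only on $\xi$, $x'$ and the sample.

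By (ii) and (5), the event $|u|>R$ contributes $O(R^{-2})$. The event $c\notin[1/R,R]$ contributes an amount that tends to $0$ as $R\to\infty$, uniformly in $D$. Off these events, the functions $t\mapsto\chi(ct-u)$ form a compact family with integral zero and support in a fixed interval. Since $P(|\xi\cdot x|\le t)\le Ct$, we may replace them by a finite net at arbitrarily small cost. It therefore suffices to prove, for fixed $\chi$ and $\gamma$, that
$$E\,\big|E[\chi(\xi\cdot x/\eta)\mid\xi,x']\big|=o(\eta),\tag{8}$$
and then to let $\gamma\to0$.

*Step 4: proof of (8).* We use the energy method for random projections [16]. Let $p'$ be the density of $x'$, and
$$\mathcal G=\{|x|\le R\sqrt D,\ |x'|\le2R\sqrt D,\ p'(x')\ge R^{-2D}\}.$$
A ball of radius $t\sqrt D$ has volume at most $(Ct)^D$. So (i) shows that $P(\mathcal G^c)\to0$ as $R\to\infty$, uniformly in $D$, and that $E[D/|x|^2]\le C$ for $D\ge3$. Given $x$, the variable $\xi\cdot x$ is Gaussian with variance $|x|^2/D$. Hence $\mathcal G^c$ contributes at most $C\eta P(\mathcal G^c)^{1/2}$ to (8).

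Let $\mu$ be the conditional law of $x$ given $x'$, restricted to $\mathcal G$. Its density is at most $C_1^D$, where constants may now depend on $R$ and $\gamma$. For $x_1,x_2$ in its support, let $\Gamma$ be the covariance matrix of $(\xi\cdot x_1,\xi\cdot x_2)$. Then
$$\det\Gamma=|x_1|^2\operatorname{dist}(x_2,\mathbb Rx_1)^2/D^2,$$
and the least eigenvalue of $\Gamma$ is at least $\det\Gamma/(2R^2)$. The corresponding Gaussian density satisfies $|\varphi(t)-\varphi(0)|\le C|t|^{1/2}(\det\Gamma)^{-3/4}$. Since $\int\chi=0$,
$$\big|E_\xi\,\chi(\xi\cdot x_1/\eta)\,\chi(\xi\cdot x_2/\eta)\big|\le C\eta^{5/2}(\det\Gamma)^{-3/4}.$$
The volumes of balls and cylinders give
$$\mu(|x_1|\le t\sqrt D)\le(Ct)^D,\qquad\mu(\operatorname{dist}(x_2,\mathbb Rx_1)\le t\sqrt D)\le(Ct)^{D-1}.$$
As $D-1>3/2$, we get $\iint(\det\Gamma)^{-3/4}d\mu\,d\mu\le C$. By the Cauchy–Schwarz inequality, $\mathcal G$ contributes $O(\eta^{5/4})$ to (8). Let $\eta\to0$ and then $R\to\infty$. ∎

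## 4 Generalization Error: Non-symmetric Cases

We now fix $d$ and a regular distribution, and allow $f_+\ne f_-$. Let $(z_i,s_i)$ be a Poisson process with intensity $f_\pm(z)Q(dz)\,ds$ on $\pm s>0$. Put $y_i=\operatorname{sign}s_i$ and
$$K=\{b:\ y_i(s_i-b\cdot z_i)\ge0\text{ for all }i\}.$$

**Lemma 2.** *Almost surely $K$ is a bounded polytope, and $n(V_n-a)\to K$ in total variation. The radius $R_n=\sup_{b\in V_n}|b-a|$ satisfies $P(R_n>t)\le Ce^{-cnt}$ for $t\le t_0$, with constants depending on the distribution.*

*Proof.* For each unit vector $b$, the condition $N(b)>0$ provides a sign $y$, a number $\gamma>0$ and a set $Z$ with $\int_Zf_y\,dQ>0$, such that $y\,b'\cdot z>\gamma$ for $z\in Z$ and $b'$ near $b$. An example with $z\in Z$ and $0<ys<\gamma t$ excludes $a+t'b'$ for all $t'\ge t$. It occurs with probability at least $ct$ when $t$ is small. A finite cover of the sphere gives the tail bound, and likewise the boundedness of $K$.

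On each slab $|ns|\le R$ the intensity of the points $(z_i,ns_i)$ converges in $L^1$. So these points converge to the Poisson process in total variation. They determine $n(V_n-a)$ within the ball of radius $R/\sup|z|$, and we let $R\to\infty$. ∎

In the limit, a classifier whose threshold at $z$ is $c(z)$ has loss
$$\int\big[f_+(z)c(z)_++f_-(z)c(z)_-\big]\,Q(dz).\tag{9}$$
For $d=1$ we have $K=[-s',s]$, where $s,s'$ are exponential with some rates $\alpha,\beta$. The midpoint has mean loss
$$\tfrac\alpha2E(s-s')_++\tfrac\beta2E(s'-s)_+=\tfrac12P(s>s')+\tfrac12P(s'>s)=\tfrac12,\tag{10}$$
whatever the rates. This is Feng's observation. It has no analogue in higher dimensions.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $d\ge2$, every support machine has*
$$\limsup_{n\to\infty}nE\epsilon(n)\ge(1/2+c)\,d$$
*on some regular distribution. Moreover, for all $d\ge1$ and $L\ge1$, every support machine has $\limsup nE\epsilon(n)\ge d/2$ on some regular distribution of imbalance at least $L$.*

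*Proof. Step 1: reduction to the limit.* Consider a prior on intensities, with $z$ in a fixed finite set and bounded rates. Let $\mathcal B$ be the Bayes risk, in the Poisson model, of a classifier that sees only the *shape* of $K$, meaning $K$ up to translation. Given the shape and $z$, the posterior weight of the positive class increases with height and that of the negative class decreases. So threshold rules are optimal.

Realize each intensity by a law of $(z,s)$ whose density on $|s|<1$ is a fixed small multiple of it. The multiple only rescales $K$. Draw $a$ uniformly from the unit cube. By Lemma 2, the intensity, the shape of $nV_n$ and the position of the target in it converge jointly in total variation. The location of $V_n$ in the cube is asymptotically independent of them.

Count only errors with $|ns|\le R$, which makes the rescaled loss bounded. By Fatou's lemma, the prior average of $\limsup nE\epsilon(n)$ is at least the Bayes risk of the truncated problem. That risk increases to $\mathcal B$ as $R\to\infty$. Hence $\limsup nE\epsilon(n)\ge\mathcal B$ for some intensity and target.

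Bayes risks add over blocks of coordinates with independent priors. For $d=1$, let the rates $(L,1)$ and $(1,L)$ be equally likely. By symmetry and convexity the midpoint is optimal, so $\mathcal B=1/2$ by (10). This proves the second assertion. For the first, it remains to find a prior with $\mathcal B>1$ when $d=2$.

*Step 2: the prior.* Let $\omega,\delta,\eta>0$ be small. Give the positive and negative classes the rates $\alpha,\beta$ at $z=e_1$ and $\alpha',\beta'$ at $z=e_2$. Give the positive class the rate $\eta\alpha$ at $z=e_1-\delta e_2$. Then
$$K=\{b:\ -s_1'\le b_1\le s_1,\ \ -s_2'\le b_2\le s_2,\ \ b_1-\delta b_2\le s_3\},$$
where $s_1,s_1',s_2,s_2',s_3$ are independent exponentials with rates $\alpha,\beta,\alpha',\beta',\eta\alpha$. Define three laws of $(\alpha,\beta,\alpha',\beta')$:

- $\Pi_0$ is concentrated at $(1,1,1,1)$;
- $\Pi_1$ is the law of $(\mu,\mu,4,2)$ with $1/\mu$ uniform on $[1/4,1/2]$;
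- $\Pi_2$ gives equal weight to $(2,4,2,4)$ and $(4,2,2,4)$.

Let $\Pi=\Pi_0+\omega(\Pi_1+\Pi_2)$. Our prior is $\Pi/(1+2\omega)$, followed by an exchange of the two classes with probability $1/2$. The exchange turns $K$ into $-K$.

A sum of exponentials of rates $2$ and $4$ is a Gamma(2) variable times an independent uniform variable on $[1/4,1/2]$. So the width $s_1+s_1'$ has the same law under $\Pi_1$ and $\Pi_2$. But $\rho=\alpha\beta/(\alpha+\beta)$ has mean $2\log2$ under $\Pi_1$, and the smaller value $4/3$ under $\Pi_2$. We show that the error depends on $\rho$ in a way that the shape cannot correct.

*Step 3: a reference rule.* Put
$$H=s_2+s_2',\quad c_2=\frac{s_2-s_2'}2,\quad r=\min(s_1,s_3+\delta c_2),\quad W=r+s_1',\quad c_1=\frac{r-s_1'}2 .$$
Use the thresholds $c_1$, $c_2$ and $c_1-\delta c_2$ at the three values of $z$, and mirror them when the classes are exchanged. At $\delta=0$ the mean loss is $1$, by (10).

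Let $\varphi(t)$ be the mean loss at $e_1$ of the threshold $(\min(s_1,t)-s_1')/2$, minus $1/2$. This function is Lipschitz, decays exponentially as $t\to+\infty$, and has $\varphi(0)=0$. Up to $O(\eta^2)$, the mean losses at the three values of $z$ are
$$\frac12+\eta\alpha E\int_{\delta c_2}^\infty\varphi(t)\,dt,\qquad\frac12,\qquad\eta\alpha E\Big(\frac{s_1-s_1'}2-\delta c_2\Big)_+ .$$
Only the last has a term of first order in $\delta$. Since $\alpha P(s_1>s_1')=\rho$, the total is $1-\eta\delta\rho Ec_2+O(\eta\delta^2+\eta^2)$. Now $Ec_2$ equals $0$, $-1/8$ and $1/8$ under $\Pi_0$, $\Pi_1$ and $\Pi_2$. So the $\Pi$-integral of the mean loss is
$$1+2\omega+\tfrac18\big(2\log2-\tfrac43\big)\,\eta\delta\omega+O(\eta\delta^2+\eta^2).\tag{11}$$

*Step 4: how much the Bayes rule gains.* When $K$ is a rectangle, the reference rule uses its centre. This is optimal by the exchange symmetry and convexity.

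Otherwise $K$ has a slanted side, which reveals whether the classes were exchanged. Assume they were not. We concede the whole loss at the third value of $z$, which is $O(\eta^2)$. If $W\le2\delta H$ then $s_1',s_3\le3\delta H$. Such configurations carry loss $O(\eta\delta^2)$, and we concede that too.

If $W>2\delta H$, then $(c_1,c_2)$ is the midpoint of the horizontal chord of $K$ at mid-height, and $W$ is the length of that chord. The shape is either a trapezoid, described by $(W,H)$, or a pentagon. A pentagon has the further parameter $s_3+\delta c_2-s_1\in(-\delta H/2,\delta H/2)$.

Translate the lower left corner of $K$ to the origin, so that the target lies at $p=(s_1',s_2')$. Let $W^*\in[W,W+\delta H/2]$ be the greatest width. On trapezoids the joint density of the shape and $p\in K$ is
$$\eta\,\alpha\beta\alpha'\beta'\exp\{-\alpha(W^*-p_1)-\beta p_1-\alpha'(H-p_2)-\beta'p_2\}\;e^{-\eta\alpha s_3}.$$
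On pentagons there is one more factor $\alpha$. Optimal thresholds lie within the range of $K$, so the last exponential may be dropped at cost $O(\eta^2)$.

Fix the shape. Let $\Psi_j(c)$ be the loss of threshold $c$ at $e_j$, integrated against this density and $\Pi$. Under $\Pi_0$ the point $p$ is uniform, with total mass $M=\eta e^{-W^*-H}|K|$. Put $(l_1,l_2)=(W,H)$, so that the reference threshold is $l_j/2$. The function $\Psi_j$ is convex, and $\Pi_0$ alone makes $\Psi_j''\ge M/l_j$ on $[l_j/4,3l_j/4]$. Hence
$$|\Psi_j'(l_j/2)|\le\gamma M\quad\Longrightarrow\quad\Psi_j(l_j/2)-\min\Psi_j\le C\gamma^2Ml_j .$$

The law $\Pi_0$ contributes $O(\delta H/W)$ to $\gamma$. The laws $\Pi_1$ and $\Pi_2$ have rates in $[2,4]$, so they contribute $O(\omega)$.

On trapezoids they contribute only $O(\delta H/W)$. Indeed, replacing $K$ by $[0,W]\times[0,H]$ and $W^*$ by $W$ changes their contribution by that much, and after the replacement it vanishes. For $j=1$ this is because both laws are invariant under $\alpha\leftrightarrow\beta$. For $j=2$, integrating over $p_1$ gives the density of $s_1+s_1'$ at $W$. That density is the same for both laws, while $\alpha'$ and $\beta'$ are exchanged between them.

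Now integrate over shapes, using $M\le C\eta WHe^{-W-H}$. Trapezoids give a gain of $O(\eta\delta^2\log(1/\delta))$. Pentagons, whose extra parameter has range $\delta H$, give a further $O(\eta\delta\omega^2+\eta\delta^2)$. With (11),
$$(1+2\omega)(\mathcal B-1)\ge\eta\delta\Big[\tfrac18\big(2\log2-\tfrac43\big)\omega-C\omega^2-C\delta\log\tfrac1\delta-C\eta/\delta\Big].$$
Choose $\omega$, then $\delta$, then $\eta$ small enough. This gives $\mathcal B>1$. ∎

The vectors $z$ used here lie in an open half-space. A linear change of coordinates and a positive rescaling of the inputs therefore turn these examples into ordinary affine problems in $\mathbb R^d$.

## 5 Non-symmetric Machine

We now use the examples that are near the boundary but not extreme. If $V_n$ is unbounded, the machine outputs any of its points. Otherwise it proceeds as follows.

1. Take any $\tilde a\in V_n$, for instance the SVM solution. Let $J=\{i:|h_i-\tilde a\cdot z_i|\le n^{-1/2}\}$.
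2. Put $T=\sqrt n\sum_{i\in J}y_iz_i$, and give $V_n$ the probability density proportional to $e^{T\cdot b}$.
3. Partition $z$-space into dyadic cubes of side $2^{-k}$, where $2^k\le\log n<2^{k+1}$. Let $\hat q(z)$ be the fraction of negative labels among the examples of $J$ in the cube of $z$, or $1/2$ if there are none.
4. Classify $(z,h)$ as positive if $h$ exceeds the $\hat q(z)$-quantile of $b\cdot z$ under the density of step 2.

The machine needs no knowledge of the distribution. To describe its limit, put
$$\tau=\int z\,(f_+-f_-)\,dQ,\qquad q=\frac{f_-}{f_++f_-}.$$
Let $\pi$ be the probability measure on $K$ with density proportional to $e^{\tau\cdot b}$. Let $\mathcal E$ be the loss (9) when $c(z)$ is the $q(z)$-quantile of $b\cdot z$ under $\pi$, and put $\kappa=E\mathcal E$.

For optimality we need neighbouring distributions. Let $p_\pm(s|z)$ equal $p(s|z)$ for $\pm s>0$, and $f_\pm(z)$ otherwise. Let $P^b$ have target $a+b$ and density $p_y(s|z)/Z_b$ with respect to $Q(dz)\,ds$, where $y=\operatorname{sign}(s-b\cdot z)$ and $Z_b$ is the normalizing constant. Thus $P^0$ is the given distribution, and $P^b$ moves its boundary.

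**Theorem 4.** *For every $d$ and every regular distribution, the non-symmetric machine satisfies $n\epsilon(n)\to\mathcal E$ in distribution and with all moments. Moreover:*

*(a) $\kappa\le d/2$.*

*(b) If the imbalance is at least $L\ge2$, then*
$$\kappa\le d\,\frac{(1+L)\log(1+L)}{L\,(L-\log(1+L))}.$$

*(c) For each $R$, $nE\epsilon(n)\to\kappa$ uniformly over the distributions $P^{b/n}$ with $|b|\le R$. Every machine, even one that knows this family, satisfies*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|b|\le R}nE_{P^{b/n}}\epsilon(n)\ge\kappa .$$

*Proof. Step 1: convergence.* For a cube $C$ put $\mu_\pm(C)=\int_Cf_\pm\,dQ$ and $\hat\mu_\pm(C)=n^{-1/2}\#\{i\in J:y_i=\pm1,\ z_i\in C\}$. By Lemma 2, replacing $\tilde a$ by $a$ changes $J$ in $O_P(1)$ places. After this replacement the counts are binomial. Their total bias tends to zero by dominated convergence, and their total fluctuation is $O_P((\log n)^{d/2}n^{-1/4})$. So
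$$\sum_C|\hat\mu_\pm(C)-\mu_\pm(C)|\to0\quad\text{in probability}.$$
It follows that $T/n\to\tau$. With $\mu=\mu_++\mu_-$ we also have
$$|\hat q\,\mu(C)-\mu_-(C)|\le2\sum_\pm|\hat\mu_\pm(C)-\mu_\pm(C)|.$$
The ratios $\mu_-(C)/\mu(C)$ converge to $q$ by martingale convergence. Hence $\hat q\to q$ in $L^1(\mu)$, in probability.

Couple $n(V_n-a)$ with $K$ by Lemma 2. For fixed $K$ and $z$, the quantile is continuous in the tilt and in the level, which ranges over $[0,1]$. So the rescaled thresholds $\hat c(z)$ converge boundedly to $c(z)$ in $\mu$-measure. Therefore
$$n\epsilon(n)=\int\Big|\int_0^{\hat c(z)}p(s/n\,|\,z)\,ds\Big|\,Q(dz)\to\mathcal E .$$
Since $\epsilon(n)\le\min(1,CR_n)$, Lemma 2 bounds all moments of $n\epsilon(n)$, and they converge too.

*Step 2: moving the origin.* Let $\zeta$ denote the labelled Poisson process, and let $S_b$ shift each $s_i$ to $s_i+b\cdot z_i$. We claim that for every nonnegative functional $G$,
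$$E\,G(\zeta)=E\int G(S_{-b}\zeta)\,\pi(db).\tag{12}$$
Let $\mathsf P_b$ be the law of $S_b\zeta$. The intensities of $\mathsf P_0$ and $\mathsf P_b$ agree outside the region between their boundaries. That region is empty with probabilities $e^{-N(b)}$ and $e^{-N(-b)}$ respectively, and $N(b)-N(-b)=\tau\cdot b$. Hence
$$e^{\tau\cdot b}1\{b\in K\}\,d\mathsf P_0=1\{0\in K\}\,d\mathsf P_b .$$
The shift $S_b$ translates $K$ by $b$ and multiplies $Z=\int_Ke^{\tau\cdot b'}db'$ by $e^{\tau\cdot b}$. So the right side of (12) equals $\int E[1\{-b\in K\}e^{-\tau\cdot b}G/Z]\,db$, which is $EG$.

Let $F_z$, $\Delta_z$ and $\Lambda_\pm(z)$ refer to the log-concave variable $X=b\cdot z$ under $\pi$. The shift $S_{-b}$ replaces $c(z)$ by $c(z)-b\cdot z$. Applying (12) to $\mathcal E$ gives
$$\kappa=E\int(f_++f_-)\,\Delta_z(q(z))\,Q(dz).\tag{13}$$

*Step 3: leverages.* Let $m$ be the mean of $\pi$. The divergence theorem for the field $(b-m)e^{\tau\cdot b}$ gives $\sum_i\ell_i=d$. Here $\ell_i$ is the distance from $m$ to the hyperplane of the facet defined by point $i$, times the integral of $e^{\tau\cdot b}/Z$ over that facet.

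A point added at $(z,s)$ with $s>0$ has leverage $F_z'(s)E[s-X\mid X<s]/F_z(s)$. Mecke's formula [18] states that the mean of a sum over a Poisson process is the integral, against the intensity, of the mean contribution of an added point. So the positive points have total mean leverage
$$E\int f_+(z)\int1\{s>0\}\,\frac{F_z'(s)\,E[s-X\mid X<s]}{F_z(s)}\,ds\,Q(dz).$$
Applying (12) replaces $1\{s>0\}$ by $\pi(b\cdot z<s)=F_z(s)$. The negative points are treated in the same way, and we obtain
$$E\int\big[f_+\Lambda_-(z)+f_-\Lambda_+(z)\big]\,Q(dz)=d.\tag{14}$$

Part (a) follows from (13), (14) and (2). For (b), use (3) where $q\le1/(1+L)$ and its reflection where $1-q\le1/(1+L)$. The coefficient in (3), divided by $1-q$, is increasing for $q\le1/3$, and at $q=1/(1+L)$ it equals the fraction in (b).

*Step 4: optimality.* Lemma 2 and Step 1 use only the boundedness of the densities and their convergence at the boundary. They apply unchanged along $P^{b_n/n}$ for bounded $b_n$. This gives the first claim of (c).

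For the second, draw $b$ uniformly from the ball of radius $R$. Its likelihood vanishes outside $K_n=n(V_n-a)$. On $K_n$ it is proportional to $Z_{b/n}^{-n}=e^{\tau\cdot b+o(1)}$. Suppose that $K_n$ lies inside the ball, and let $F_z$ refer to the tilted measure on $K_n$. Then $n$ times the posterior error of any classifier is at least
$$(1-o(1))\iint\min\big\{p_+(s/n|z)F_z(s),\ p_-(s/n|z)(1-F_z(s))\big\}\,ds\,Q(dz).$$
For a fixed body this tends to $\int(f_++f_-)\Delta_z(q)\,dQ$, which is invariant under translation of the body. Under $P^{b/n}$ we have $K_n-b\to K$ in total variation. Also $b+K$ lies inside the ball with probability tending to $1$ as $R\to\infty$. Fatou's lemma and (13) complete the proof. ∎

Both bounds are sharp. Let $Q$ be uniform on the basis vectors, so that the problem splits into $d$ thresholds. If $f_+=f_-$, then (10) gives $\kappa=d/2$.

If $f_+=Lf_-$, scale the rates to $1$ and $1/L$. Each threshold satisfies $e^{\tau c}=(1-q)e^{-\tau s'}+qe^{\tau s}$. For large $L$, this gives $c\le s-\log(L/2)$ whenever $s'\ge2\log L$, an event whose probability tends to $1$. So $\kappa\ge(1-o(1))\,d\log L/L$, which matches (b).

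By Theorem 3, support machines cannot guarantee less than $d/2$ at any imbalance. The information in the non-extreme examples is therefore worth a factor of order $L/\log L$ in the worst case. For comparison, the correction proposed in [10] gains a factor of $2$ as $L\to\infty$.

## 6 Discussion

For regular distributions, the factor one half found by Feng on the line is the exact worst-case coefficient per parameter in every dimension. On the line the support vectors suffice to attain it. From dimension two onwards they do not, and a non-symmetric machine does. Several questions remain open.

- Theorem 2 is uniform in the dimension but averages over the target. Theorem 4 treats each target and allows non-symmetric classes, but fixes the dimension. We do not know whether these strengths can be combined.
- Our proof gives only a very small constant $c$ in Theorem 3. The best worst-case coefficient of a support machine is unknown.
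- The decision surface of the non-symmetric machine is within $O_P(1/n)$ of a hyperplane, but need not be one. We do not know whether a machine restricted to hyperplanes can guarantee $d/2$.
- The bound on the sum of the leverages holds for every input distribution. It would be interesting to know whether the bound of Theorem 1 does as well.
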